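\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=black]{hyperref}
\allowdisplaybreaks

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Levels of association and the prediction horizon for unseen traits under analytic score distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

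\begin{document}
\maketitle

\begin{abstract}
From $n$ data points, the number of unseen species or features in $m$ additional data points can be predicted, uniformly over the population, if and only if $m=o(n\log n)$. Trait allocations also record a level of association for each displayed trait. We determine what these levels do to the prediction horizon. We consider trait processes with at most one expected trait per data point, and with a known score distribution that satisfies an analyticity condition at the origin. To each such score distribution we attach an integer $d\geq1$, its rank. We show that the normalized minimax risk has order $\exp\{-\Theta((n/m)^{1/(2d-1)}\log n)\}$, uniformly in $m\geq n$, so that the horizon is $n(\log n)^{2d-1}$. Poisson and negative-Binomial scores have rank one, and their levels leave the horizon unchanged. The same counts have rank $\gamma$ if they are recorded only when they reach a threshold $\gamma$, so every odd power of the logarithm occurs. If all traits have probability at least $1/K$, we show that estimating their total number within $\varepsilon K$ requires a sample of size $\Theta(K\log^{2d}(1/\varepsilon)/(\log K)^{2d-1})$, for $K^{-c}\leq\varepsilon\leq c$. For a centered Gaussian spike-and-slab score, which is not analytic, the horizon is infinite. The proofs replace polynomial approximation with approximation by M\"untz series.
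\end{abstract}

\section{Introduction}\label{sec1}

Trait allocations model data points that display finitely many traits, each with a level of association \citep{Jam17,Bro18,Cam18}. A document displays words with their counts, and a cell displays genes with their expression levels. Forgetting the levels leaves a feature allocation. In the standard sampling model, each trait has an unknown weight. A score distribution turns this weight into both the probability that the trait is displayed and the law of its level. One of the main uses of such models in Bayesian nonparametrics (BNP) is to predict, from $n$ data points, the number $U_n^m$ of new traits in $m$ additional data points \citep{Mas22,Cam24}.

\citet{BF23} introduced transform-scaled process (T-SP) priors for this purpose, as an alternative to completely random measure (CRM) priors that makes more use of the sample. In their simulations, a trait model with a T-SP prior predicts $U_n^m$ better than a feature model fitted to the same data with the levels removed. This raises a question that comes before the choice of a prior: how much information about the unseen traits is there in the levels? Without levels, the limit is well understood. Prediction of the unseen is possible, uniformly over the population, exactly when $m=o(n\log n)$ \citep{OSW16}. We ask whether levels can move this horizon, for which score distributions, and by how much.

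\subsection{Our contributions}

We answer these questions for all score distributions that are analytic at the origin, in the sense of Definition \ref{def:analytic}. The score distribution is known, and the only restriction on the weights is that a data point displays at most one trait on average. We define an integer $d\geq1$, the rank of the score distribution, which counts the powers of a small weight that can be detected in the levels. Our main result, Theorem \ref{thm:main}, shows that the normalized minimax risk for $U_n^m$ satisfies
\[
c\exp\Big\{-C\,\frac{\log n}{(m/n)^{1/(2d-1)}}\Big\}\leq R(n,m)\leq C\exp\Big\{-c\,\frac{\log n}{(m/n)^{1/(2d-1)}}\Big\}
\]
for all large $n$ and all $m\geq n$. Hence the horizon is $n(\log n)^{2d-1}$. It can only take the values $n\log n$, $n\log^3n$, $n\log^5n,\ldots$, and each of them occurs. The upper bound is attained by a predictor that is a sum over the observed traits, and the lower bound comes from a pair of CRM priors.

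The rank is easy to compute in the usual models. It equals one for Poisson and negative-Binomial scores. It equals $\gamma$ if these counts are recorded only when they are at least $\gamma$. For instance, if counts equal to one are discarded, then the recorded counts give the horizon $n\log^3n$, whereas their presence or absence gives only $n\log n$. In general, the levels extend the horizon if and only if a simple Hellinger bound fails (Proposition \ref{prop:hellinger}).

We also find the sample complexity of estimating the total number of traits, when all of them have probability at least $1/K$. For an additive error $\varepsilon K$ with $K^{-c}\leq\varepsilon\leq c$, it is $K\log^{2d}(1/\varepsilon)/(\log K)^{2d-1}$ up to constant factors (Theorem \ref{thm:richness}). Finally, the Gaussian spike-and-slab score considered by \citet{BF23} is not analytic. When its center is known, we show that $R(n,m)\leq 6/n$ for all $m\geq n$ (Proposition \ref{prop:gauss}).

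\subsection{Related works}

The prediction of unseen species goes back to \citet{GT56}. The horizon $n\log n$ is due to \citet{OSW16}. For fixed $m/n$, the exact exponent of the risk was found by \citet{PW19}, and \citet{Eri26} has recently improved the upper bound and allowed for dependence among features. The latter work observes that multiplicities cannot be informative when their law is unrestricted, which is why we fix a score distribution. \citet{FN23} go beyond $n\log n$ by assuming that the population has a regularly varying tail. We make no assumption on the tail. In the BNP literature, \citet{BCG25} characterize the feature priors whose predictions use only the sample size and the number of distinct features. That work concerns the information that a prior uses, whereas ours concerns the information that is available.

For the support size of a distribution, the sample complexity $K/\log K$ is due to \citet{VV11}, and its dependence on $\varepsilon$ to \citet{WY19}. Much smaller samples suffice if each sampled element comes with its probability \citep{CR14}, or with a constant-factor approximation of it \citep{Ede21}. These are the closest results on side information that we know of, and Proposition \ref{prop:gauss} is in their spirit. Analytic scores are much less informative. The law of a level converges as the weight vanishes, so the level of a single rare trait says almost nothing about its weight.

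Our lower bound follows the moment-matching method of \citet{LNS99}, \citet{CL11} and \citet{WY19}, and it combines duality with analytic interpolation as in \citet{PW19}. The use of Blaschke products to bound M\"untz polynomials is classical; see \citet{New74} and \citet{BE95}. Our upper bound extends the Bessel function representation behind the Poisson smoothing of \citet{OSW16}, by means of Mellin--Barnes kernels of the kind studied by \citet{Fox61}.

\subsection{Organization of the paper}

Section \ref{sec2} defines analytic score distributions and their rank, states the main theorem and works out examples. Section \ref{sec3} deals with the total number of traits, and Section \ref{sec4} discusses limitations and open questions. All proofs are in the appendices.

\section{Minimax prediction for trait allocations}\label{sec2}

Let $\A\subset\R\setminus\{0\}$ be a Borel set of levels, and let $\mathbb S\subset(0,\infty)$ be an interval of weights with left endpoint $0$. Following \citet{Jam17}, we write the score distribution as
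\[
G_A(\cdot\,;s)=(1-\pi_A(s))\,\delta_0+\pi_A(s)\,Q_s,\qquad s\in\mathbb S,
\]
where $Q_s$, the slab, is a distribution on $\A$. A population is a measure $\mu=\sum_k\tau_k\delta_{w_k}$, with finitely or countably many weights $\tau_k\in\mathbb S$ and distinct labels $w_k\in[0,1]$. The data points are independent trait processes, that is
\begin{equation}\label{eq:model}
Z_i=\sum_kA_{i,k}\delta_{w_k},\qquad A_{i,k}\sim G_A(\cdot\,;\tau_k)\text{ independently over $i$ and $k$}.
\end{equation}
The $i$-th data point displays the $k$-th trait if $A_{i,k}\neq0$. The frequency of a trait is the number of data points in $Z_{1:n}=(Z_1,\ldots,Z_n)$ that display it. We denote by $U_n^m$ the number of traits of frequency zero that are displayed by at least one of $Z_{n+1},\ldots,Z_{n+m}$.

We regard $G_A$ as known and $\mu$ as an unknown element of
\[
\cM=\Big\{\mu:\ \sum_k\pi_A(\tau_k)\leq1\Big\}.
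\]
On this class $\E_\mu U_n^m\leq m$, and the normalized minimax risk is
\[
R(n,m)=\inf_{\hat U}\sup_{\mu\in\cM}\E_\mu\Big[\Big(\frac{\hat U(Z_{1:n})-U_n^m}{m}\Big)^2\Big].
\]
Throughout, $t=m/n$. The letters $c$ and $C$ denote positive constants that depend only on $G_A$, unless otherwise stated, and that may change from line to line.

\subsection{A review of prediction without levels}\label{sec:review}

For species sampling, \citet{OSW16} show that the analogue of $R(n,m)$ lies between $cn^{-C/t}$ and $Cn^{-1/t}$ when $t$ exceeds a constant, and they extend their predictor to features. We recall the mechanism informally. A rare trait with probability $y/n$ has frequency $r$ with probability close to $e^{-y}y^r/r!$. Its contribution to $\E_\mu U_n^m$ is close to $e^{-y}(1-e^{-ty})$. A linear combination of the frequency counts therefore has small bias if the corresponding polynomial in $y$ is close to $F(ty)$, where
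\begin{equation}\label{eq:F}
F(x)=\frac{1-e^{-x}}{x}=\int_0^1e^{-vx}\,\dd v.
\end{equation}
The relevant range of $y$ and the affordable degree both have order $\log n$. A polynomial of degree $N$ on $[0,1]$ resolves details of size $N^{-2}$ near the origin. Hence one can resolve $y$ down to $1/\log n$, and this has to be finer than the scale $1/t$ of $F(ty)$.

\subsection{The rank of a score distribution: definition and minimax analysis}

Only traits with small weights are likely to remain unseen, so our conditions mainly concern the behavior of $G_A$ as $s\downarrow0$.

\begin{definition}\label{def:analytic}
The score distribution $G_A$ is analytic if the following conditions hold.
\begin{itemize}
\item[i)] The function $\pi_A$ is continuous, $\inf_{s\geq s'}\pi_A(s)>0$ for every $s'\in\mathbb S$, and $\pi_A(s)=c_As^\gamma(1+O(s^\delta))$ as $s\downarrow0$, for some real numbers $c_A,\gamma,\delta>0$.
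\item[ii)] There are $s_0\in\mathbb S\cap(0,1]$, a $\sigma$-finite measure $\kappa$ on $\A$, and measurable functions $j:\A\to\N_0$ and $\bar h:\A\to[1,\infty)$ with $\int s_0^{j(a)}\bar h(a)^3\kappa(\dd a)<\infty$, such that
\[
Q_s(\dd a)=s^{j(a)}h(a;s)\,\kappa(\dd a),\qquad 0<s<s_0.
\]
Here $h$ is measurable, and $h(a;\cdot)$ is holomorphic on the disc $|s|<s_0$, where it satisfies $1/\bar h(a)\leq|h(a;s)|\leq\bar h(a)$.
\end{itemize}
\end{definition}

If $\A$ is finite, then ii) says only that the probabilities $Q_s(\{a\})$ extend analytically to $s=0$. By a statistic we mean a bounded measurable function $\varphi:\A^r\to\R$, for some $r\geq1$. We write $\E_s\varphi$ for its mean under $r$ independent draws from $Q_s$.

\begin{definition}\label{def:rank}
Let $G_A$ be analytic. An integer $\ell\geq0$ is visible if there is a statistic $\varphi$ such that, as $s\downarrow0$,
\[
s^{-\ell}\,\E_s\varphi\to1\qquad\text{and}\qquad\pi_A(s)\,\E_s\varphi^2=o(s^{2\ell}).
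\]
The rank $d$ of $G_A$ is the cardinality of the set $\cD$ of visible integers.
\end{definition}

A population in $\cM$ contains at most $1/\pi_A(s)$ traits of weight $s$. The second condition says that averaging this many copies of $\varphi$ estimates $s^\ell$ with vanishing relative error. The constant statistic shows that $0\in\cD$. Every visible integer is smaller than $\gamma$ (Lemma \ref{lem:structure}), so that $1\leq d\leq\lceil\gamma\rceil$. The next theorem shows that the rank determines the horizon.

\begin{theorem}\label{thm:main}
Let $G_A$ be an analytic score distribution of rank $d$. There are constants $c,C,n_0>0$, depending only on $G_A$, such that for all $m\geq n\geq n_0$ and $t=m/n$,
\begin{equation}\label{eq:main}
c\exp\Big\{-\frac{C\log n}{t^{1/(2d-1)}}\Big\}\leq R(n,m)\leq C\exp\Big\{-\frac{c\log n}{t^{1/(2d-1)}}\Big\}.
\end{equation}
In particular, for any sequence $m_n\geq n$, we have $R(n,m_n)\to0$ if and only if $m_n=o(n(\log n)^{2d-1})$.
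\end{theorem}

See Appendices \ref{app:upper} and \ref{app:lower} for the proof. The exponent has the following explanation. Put
\[
\beta_\ell=\ell/\gamma\in[0,1),\qquad \Lambda=\bigcup_{\ell\in\cD}(\beta_\ell+\N_0).
\]
Weighting a trait by the statistic attached to $\ell$ multiplies its expected contribution by a multiple of $y^{\beta_\ell}$. The polynomials of Section \ref{sec:review} are thus replaced by M\"untz polynomials, which are combinations of the powers $y^z$ with $z\in\Lambda$. There are $d$ exponents per unit length, and this improves the resolution near the origin from $N^{-2}$ to $N^{-2d}$. The lower bound shows that no other use of the levels does better.

Replacing $Q_s$ by a fixed point mass gives an analytic score of rank one with the same $\pi_A$. By Theorem \ref{thm:main}, predictors that ignore the levels therefore have horizon $n\log n$, whatever the rank of $G_A$. For fixed prior parameters, this limit applies to CRM priors and to the Stable T-SP priors of \citet{BF23}, since their posterior law of $U_n^m$ involves at most $n$ and the number of distinct traits.

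The next proposition says when the levels help. Let $Q_0$ be the distribution obtained by setting $s=0$ in Definition \ref{def:analytic}, and let $\mathrm H^2(P,Q)=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$.

\begin{proposition}\label{prop:hellinger}
An analytic score distribution has rank one if and only if $\mathrm H^2(Q_s,Q_0)=O(\pi_A(s))$ as $s\downarrow0$. Otherwise its horizon is at least $n\log^3n$.
\end{proposition}

See Appendix \ref{app:hellinger} for the proof.

\subsection{Examples}

The risk $R(n,m)$ does not change if the weights are reparametrized, so in each example we use the most convenient parameter.

\subsubsection{Bernoulli, Poisson and negative-Binomial distributions}\label{sec:ps}

The Bernoulli score has a constant slab, and hence rank one. Next, let $Y$ have the power series distribution
\[
\Pr(Y=a)=\frac{v_as^a}{\sum_{b\geq0}v_bs^b},\qquad a\in\N_0,
\]
where all $v_a$ are positive and $s$ is below the radius of convergence. The Poisson distribution has $v_a=1/a!$, and the negative-Binomial distribution has $v_a=\binom{a+r-1}{a}$. For the score $A=Y$, Definition \ref{def:analytic} holds with $\gamma=1$, as we check in the next example. Hence $d=1$, and the horizon is $n\log n$.

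\subsubsection{Counts with a detection threshold}

Fix an integer $\gamma\geq1$, and let $A=Y$ if $Y\geq\gamma$ and $A=0$ otherwise. This describes the common practice of discarding low counts as unreliable. Then $\pi_A$ is increasing and $\pi_A(s)=(v_\gamma/v_0)s^\gamma(1+O(s))$. Condition ii) holds for small $s_0$, with a constant $\bar h$ and with
\[
\kappa(\{a\})=v_a,\qquad j(a)=a-\gamma,\qquad h(a;s)=\Big(\sum_{b\geq\gamma}v_bs^{b-\gamma}\Big)^{-1},\qquad a\geq\gamma.
\]
The indicator of the level $\gamma+\ell$ has first and second moments asymptotic to a positive multiple of $s^\ell$. So every $\ell<\gamma$ is visible, $d=\gamma$, and the horizon is
\[
n(\log n)^{2\gamma-1}.
\]
One bit per level is enough to reach this horizon. Suppose that, for a displayed trait, we record only whether $Y=\gamma$ or $Y>\gamma$. This is an analytic score with two levels. The indicator that $\ell$ given levels all exceed $\gamma$ has first and second moments of order $s^\ell$, so the rank is still $\gamma$.

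\subsubsection{Gaussian slabs}

First let $\pi_A(s)=1-\exp(-s^\gamma)$ for a real $\gamma>0$, and let $Q_s=\mathcal N(s,1)$. Condition ii) holds with $\kappa=\mathcal N(0,1)$, $j=0$, $h(a;s)=e^{as-s^2/2}$ and $\bar h(a)=e^{|a|+1/2}$. For a statistic that is not almost everywhere zero, $\E_s\varphi^2$ has a positive limit, so a visible $\ell$ satisfies $2\ell<\gamma$. Conversely, the product of the signs of $\ell$ levels has mean asymptotic to a positive multiple of $s^\ell$. Thus $d=\lceil\gamma/2\rceil$, and the horizon gains a factor $\log^2n$ each time $\gamma$ passes an even integer.

Now let $\pi_A(s)=1-e^{-s}$ and $Q_s=\mathcal N(0,1/s)$. This is the spike-and-slab score of \citet{BF23}, with all centers equal to zero. The slab has no limit as $s\downarrow0$, so the score is not analytic, and the conclusion of Theorem \ref{thm:main} fails.

\begin{proposition}\label{prop:gauss}
If $\pi_A(s)=1-e^{-s}$ and $Q_s=\mathcal N(0,1/s)$, then $R(n,m)\leq6/n$ for all $m\geq n\geq1$.
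\end{proposition}

See Appendix \ref{app:gauss} for the proof. The predictor uses only the traits of frequency one.

\section{The total number of traits}\label{sec3}

We now turn to the number $S(\mu)$ of atoms of $\mu$. As for the support size of a distribution, a lower bound on the probabilities is needed. Let $\cM_K$ be the set of $\mu\in\cM$ such that $\pi_A(\tau_k)\geq1/K$ for all $k$, so that $S(\mu)\leq K$. Let $n^*(K,\varepsilon)$ be the smallest $n$ for which some estimator $\hat S(Z_{1:n})$ satisfies
\[
\sup_{\mu\in\cM_K}\Pr\nolimits_\mu\big(|\hat S-S(\mu)|>\varepsilon K\big)\leq\frac13.
\]

\begin{theorem}\label{thm:richness}
Let $G_A$ be an analytic score distribution of rank $d$. There are constants $c,C,K_0>0$, depending only on $G_A$, such that for $K\geq K_0$ and $K^{-c}\leq\varepsilon\leq c$,
\[
c\,\frac{K\log^{2d}(1/\varepsilon)}{(\log K)^{2d-1}}\leq n^*(K,\varepsilon)\leq C\,\frac{K\log^{2d}(1/\varepsilon)}{(\log K)^{2d-1}}.
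\]
\end{theorem}

See Appendix \ref{app:richness} for the proof. For $d=1$, this is the order found by \citet{WY19} for species. Each additional unit of rank divides the sample size by a factor of order $(\log K/\log(1/\varepsilon))^2$.

\section{Discussion}\label{sec4}

For analytic score distributions, the effect of the levels on the prediction horizon is described by one integer. Together with Proposition \ref{prop:gauss}, this settles the horizon for the Bernoulli, Poisson, negative-Binomial and centered Gaussian spike-and-slab scores that appear in \citet{BF23}. For negative-Binomial scores, the advantage of trait models in their simulations does not reflect a longer worst-case horizon. There is no contradiction, since Theorem \ref{thm:main} concerns the worst case and leaves constants unspecified. For thresholded counts the horizon is longer, and a prior can reach it only if its predictions depend on the levels. It would be useful to have a tractable prior that does so.

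Our results have some limitations. The constants in the two exponents of \eqref{eq:main} do not match, and we have not studied the sample sizes at which the gain becomes visible. The score distribution is known, the traits are independent given $\mu$, and the expected number of traits per data point does not grow with $n$. Finally, Proposition \ref{prop:gauss} is a single non-analytic example, and we do not classify the horizons of non-analytic scores.

\appendix

\section{Proofs of the main results}

Throughout, $G_A$ is analytic of rank $d$, and $L=\log n$. For $x=(a_1,\ldots,a_r)\in\A^r$, put
\[
j(x)=\sum_ij(a_i),\qquad \bar h(x)=\prod_i\bar h(a_i),\qquad q(x;s)=s^{j(x)}\prod_ih(a_i;s),
\]
so that $q(\cdot\,;s)$ is the density of $Q_s^{\otimes r}$ with respect to $\kappa^r=\kappa^{\otimes r}$. Both bounds rest on the following lemma. It says that $d$ functions of $s$ can be estimated from the levels, and that they account for the whole likelihood up to a small error.

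\begin{lemma}\label{lem:structure}
Every $\ell\in\cD$ satisfies $\ell<\gamma$. There are statistics $\varphi_\ell$, $\ell\in\cD$, with $\varphi_0=1$ and with means $f_\ell(s)=\E_s\varphi_\ell$, and constants $\eta\in(0,1]$, $B\geq1$ and $s_1\in(0,s_0)$, such that the following hold.
\begin{itemize}
\item[i)] Uniformly in $s\in\mathbb S$,
\[
f_\ell(s)=\pi_A(s)^{\beta_\ell}\big(1+O(\pi_A(s)^\eta)\big),\qquad\E_s\varphi_\ell^2=O(\pi_A(s)^{\alpha_\ell}),
\]
where $\alpha_\ell\in[0,1)$ and $2\beta_\ell-\alpha_\ell\leq1-\eta$.
\item[ii)] There are measurable functions $u_\ell$ on $\bigcup_r\A^r$ such that the remainder $e(x;s)=q(x;s)-\sum_{\ell\in\cD}u_\ell(x)f_\ell(s)$ satisfies, for all $r\geq1$ and $0<s\leq s_1$,
\[
\int_{\A^r}\frac{e(x;s)^2}{q(x;s)}\,\kappa^r(\dd x)\leq B^r\pi_A(s),\qquad
\int_{\A^r}\frac{(\sum_{\ell\in\cD}|u_\ell(x)|)^2}{q(x;s)}\,\kappa^r(\dd x)\leq\frac{B^r}{\pi_A(s)}.
\]
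Moreover, $u_0(x)=q(x;0)$ almost everywhere.
\end{itemize}
\end{lemma}

\begin{proof}
By domination, the mean of a statistic extends holomorphically to $|s|<s_0$, and its Taylor coefficients can be computed under the integral. Suppose that $\varphi$ is not almost everywhere zero, and let $i$ be the least integer with $\kappa^r(\varphi\neq0,\,j=i)>0$. The bounds on $h$ give
\begin{equation}\label{eq:order}
\E_s\varphi^2\asymp s^i\qquad\text{and}\qquad\E_s\varphi=O(s^i)\qquad\text{as }s\downarrow0.
\end{equation}
If $\varphi$ makes $\ell$ visible, then $i\leq\ell$ and $2\ell<\gamma+i$. Hence $\ell<\gamma$.

Let $\bar\gamma=\lceil\gamma\rceil$, and call the Taylor polynomial of degree less than $\bar\gamma$ of a function its jet. For $0\leq i<\bar\gamma$, let $V_i$ be the set of jets of the means of the statistics that vanish on $\{j<i\}$. A statistic on $\A^r$ can be regarded as one on $\A^{r'}$ for $r'>r$. This preserves its mean and its vanishing on $\{j<i\}$. Therefore $V_0\supset V_1\supset\cdots$ are linear spaces.

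Let $\mathcal O$ be the set of orders of vanishing of the nonzero elements of $V_0$. For $\ell\in\mathcal O$, let $J(\ell)$ be the largest $i$ such that $V_i$ has an element of order $\ell$. Choose a statistic $\varphi_\ell$ that vanishes on $\{j<J(\ell)\}$ and has mean $f_\ell(s)=c_A^{\ell/\gamma}s^\ell(1+O(s))$. Since $J(0)=0$, we may take $\varphi_0=1$. By successive elimination of leading terms, the jets of the $f_\ell$ with $J(\ell)\geq i$ form a basis of $V_i$. By \eqref{eq:order},
\[
\cD=\{\ell\in\mathcal O:\ 2\ell-J(\ell)<\gamma\}.
\]
Statement i) follows for small $s$, with $\alpha_\ell=J(\ell)/\gamma$ and $\eta$ small enough. It extends to all $s$ because the $\varphi_\ell$ are bounded, and $\pi_A$ is bounded below away from the origin.

To prove ii), fix $r$ and $i<\bar\gamma$. For almost every $x\in\A^r$ with $j(x)=i$, the jet of $q(x;\cdot)$ lies in $V_i$. Indeed, apply to this jet a linear functional that annihilates $V_i$. The resulting function of $x$ integrates to zero against every statistic supported on $\{j=i\}$, so it vanishes almost everywhere on that set, and finitely many functionals define $V_i$.

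Let $u_\ell(x)$, for $\ell\in\mathcal O$ with $J(\ell)\geq i$, be the coordinates of the jet in our basis. Put $u_\ell(x)=0$ for the other $\ell$. By Cauchy's estimates, for $s\leq s_1=s_0/2$ and with $C$ independent of $r$,
\[
|u_\ell(x)|\leq C\bar h(x),\qquad\Big|q(x;s)-\sum_{\ell\in\mathcal O}u_\ell(x)f_\ell(s)\Big|\leq C\bar h(x)s^{\bar\gamma}.
\]
If $\ell\in\mathcal O\setminus\cD$ and $J(\ell)\geq i$, then $2\ell\geq\gamma+i$. Also $2\bar\gamma\geq\gamma+i$. Hence $e(x;s)^2\leq C\bar h(x)^2s^{\gamma+i}$, while $q(x;s)\geq s^i/\bar h(x)$.

If $j(x)\geq\bar\gamma$, put $u_\ell(x)=0$ for all $\ell$. Then $e^2/q=q\leq(s/s_0)^\gamma s_0^{j(x)}\bar h(x)$. In all cases, the two integrands in ii) are at most $Cs_0^{j(x)}\bar h(x)^3s^{\gamma}$ and $Cs_0^{j(x)}\bar h(x)^3s^{-\gamma}$, respectively. The integral of $s_0^{j(x)}\bar h(x)^3$ over $\A^r$ is the $r$-th power of a finite constant, which gives the two bounds. Comparing constant terms gives $u_0(x)=q(x;0)$.
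\end{proof}

\subsection{Proof of Proposition \ref{prop:hellinger}}\label{app:hellinger}

If $d=1$, then Lemma \ref{lem:structure} ii) with $r=1$ gives
\[
\mathrm H^2(Q_s,Q_0)\leq\int\frac{(q(a;s)-q(a;0))^2}{q(a;s)}\,\kappa(\dd a)\leq B\pi_A(s).
\]
Suppose instead that a statistic $\varphi$ on $\A^r$ makes some $\ell\geq1$ visible. Then $\E_0\varphi=0$, and $\E_0\varphi^2\leq2\E_s\varphi^2$ for small $s$. By the Cauchy--Schwarz inequality and the subadditivity of $\mathrm H^2$ over products,
\[
(\E_s\varphi)^2\leq2(\E_s\varphi^2+\E_0\varphi^2)\,\mathrm H^2(Q_s^{\otimes r},Q_0^{\otimes r})\leq6r\,\E_s\varphi^2\;\mathrm H^2(Q_s,Q_0).
\]
Hence $\mathrm H^2(Q_s,Q_0)/\pi_A(s)\to\infty$. The statement on the horizon follows from Theorem \ref{thm:main}.\qed

\subsection{Proof of Theorem \ref{thm:main}: the upper bound}\label{app:upper}

Let $r_0$ be such that every $\varphi_\ell$ depends on at most $r_0$ levels, and put
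\[
\Lambda'=\N_0\cup\bigcup_{\ell\in\cD\setminus\{0\}}(\beta_\ell+r_0+\N_0).
\]
We first approximate the function $F$ of \eqref{eq:F} on the whole half-line, with control on the coefficients.

\begin{lemma}\label{lem:approx}
For every $X>0$ there are real numbers $c_z(X)$, $z\in\Lambda'$, such that
\[
|c_z(X)|\leq\frac{C^{z+1}X^z}{\Gamma(1+z)^{2d}},\qquad
\sup_{x>0}\Big|F(x)-\sum_{z\in\Lambda'}c_z(X)x^z\Big|\leq C\exp\{-cX^{1/(2d-1)}\}.
\]
\end{lemma}

\begin{proof}
Write $\Lambda'=\bigcup_{i=1}^d(b_i+\N_0)$, where $b_1=0$ and the $b_i<r_0+1$ are distinct modulo one. Let $b=r_0+4$ and
\[
\hat k(z)=\prod_{i=1}^d\frac{\Gamma(b_i-z)}{\Gamma(b+z)},\qquad
\hat g(z)=\frac{\Gamma(b+z)^d}{\prod_{i=2}^d\Gamma(b_i-z)},
\]
so that $\hat k(z)\hat g(z)=\Gamma(-z)$. We use Stirling's formula, the reflection formula
\begin{equation}\label{eq:reflection}
\Gamma(b_i-z)\Gamma(1-b_i+z)=\pi/\sin\pi(b_i-z),
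\end{equation}
and the inequalities
\begin{equation}\label{eq:gamma}
\frac{\Gamma(u)}{\sqrt{\cosh\pi v}}\leq|\Gamma(u+\ii v)|\leq\frac{\Gamma(u)e^{-\vartheta|v|}}{(\cos\vartheta)^u},\qquad u\geq\tfrac12,\quad0\leq\vartheta<\tfrac\pi2.
\end{equation}
The first is formula 5.6.7 of \citet{NIST}. The second follows by rotating the ray of integration in Euler's integral by the angle $\pm\vartheta$.

\emph{Step 1: a bounded M\"untz series.} By Stirling's formula, $\hat k(u+\ii v)=O(v^{-2})$ as $|v|\to\infty$, uniformly for $u$ in bounded subsets of $[-1/2,\infty)$. Define the real function
\[
k(x)=\frac1{2\pi\ii}\int_{\Re z=-1/2}\hat k(z)x^z\,\dd z,\qquad x>0.
\]
Then $|k(x)|\leq Cx^{-1/2}$. The poles of $\hat k$ are simple and form the set $\Lambda'$. Move the contour to $\Re z=u$, with $u$ large and in a fixed class modulo one that contains no $b_i$. On this line $|\sin\pi(b_i-z)|\geq c\cosh\pi v$ and $|\Gamma(b+z)|\geq(1+v^2)|\Gamma(b-2+z)|$. By \eqref{eq:reflection} and \eqref{eq:gamma},
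\[
|\hat k(u+\ii v)|\leq\frac{C}{1+v^2}\prod_{i=1}^d\frac1{\Gamma(1-b_i+u)\Gamma(b-2+u)}.
\]
So the shifted integral tends to zero as $u\to\infty$, and $k(x)=\sum_{z\in\Lambda'}k_zx^z$, where $-k_z$ is the residue of $\hat k$ at $z$. For $z\geq b$, formula \eqref{eq:reflection} gives $|k_z|\leq C/\prod_i\{\Gamma(1-b_i+z)\Gamma(b+z)\}$. Hence
\[
|k_z|\leq C^{z+1}/\Gamma(1+z)^{2d},\qquad z\in\Lambda'.
\]
In particular, $k$ is bounded on $(0,1]$, and therefore on $(0,\infty)$.

\emph{Step 2: a rapidly decreasing weight.} The function $\hat g$ is holomorphic on $\Re z>-b$ and decays exponentially in vertical strips. Thus the real function
\[
g(\xi)=\frac1{2\pi\ii}\int_{\Re z=u}\hat g(z)\xi^{-z}\,\dd z,\qquad\xi>0,
\]
does not depend on $u>-b$. The choice $u=-1$ gives $|g(\xi)|\leq C\xi$. Fix $\vartheta<\pi/2$ with $(2d-1)\vartheta>(d-1)\pi$. By \eqref{eq:reflection}, $\hat g$ is a constant times a product of $2d-1$ gamma functions and $d-1$ sines. So \eqref{eq:gamma} gives $|\hat g(u+\ii v)|\leq(Cu)^{(2d-1)u}e^{-c|v|}$ for $u\geq b$, and hence $|g(\xi)|\leq(Cu)^{(2d-1)u}\xi^{-u}$. For large $\xi$, take $u=\xi^{1/(2d-1)}/(eC)$. We conclude that
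\begin{equation}\label{eq:g}
|g(\xi)|\leq C\xi\exp\{-c\,\xi^{1/(2d-1)}\},\qquad\xi>0.
\end{equation}

\emph{Step 3: truncation.} By Mellin inversion, $\int_0^\infty g(\xi)\xi^{z-1}\dd\xi=\hat g(z)$ on $\Re z=-1/2$. Fubini's theorem gives
\[
\int_0^\infty k(\xi x)g(\xi)\frac{\dd\xi}\xi=\frac1{2\pi\ii}\int_{\Re z=-1/2}\Gamma(-z)x^z\,\dd z=e^{-x}.
\]
Replace $x$ by $vx$, integrate over $v\in(0,1)$, and restrict $\xi$ to $(0,X)$. The result is the series $\sum_zc_z(X)x^z$ with
\[
c_z(X)=\frac{k_z}{1+z}\int_0^Xg(\xi)\xi^{z-1}\,\dd\xi.
\]
It differs from $F(x)$ by at most $\sup|k|\int_X^\infty|g(\xi)|\,\dd\xi/\xi$. Both claims now follow from \eqref{eq:g}.
\end{proof}

We now define the predictor. Each $z\in\Lambda'$ can be written uniquely as $z=r-1+\beta_\ell$, with $r\geq1$ and $\ell\in\cD$, and $r>r_0$ if $\ell\neq0$. Let $\Phi_z$ be the sum, over the traits of frequency $r$, of $\varphi_\ell$ evaluated at the first displayed levels of the trait. For $\ell=0$, this is the number of traits of frequency $r$. Put $c_z=c_z(X)t^z$ and
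\begin{equation}\label{eq:estimator}
\hat U=t\sum_{z\in\Lambda',\ z\leq n/2}c_zT_z,\qquad T_z=n^{z+1}\binom nr^{-1}\Phi_z.
\end{equation}
The choice of $X$ depends on $\Sigma=\sum_{z\in\Lambda'}|c_z|(2z+4)^{z+1}$. We have $(2z+4)^{z+1}\leq C^{z+1}\Gamma(1+z)$, and $u^z/\Gamma(1+z)\leq e^u$ for $u>0$. Hence
\[
\Sigma\leq C\sum_{z\in\Lambda'}2^{-z}\frac{(CXt)^z}{\Gamma(1+z)^{2d-1}}\leq C\exp\{C(Xt)^{1/(2d-1)}\}.
\]
We take $X=(\theta L)^{2d-1}/t$, with the constant $\theta>0$ so small that $\Sigma\leq Cn^{\eta/4}$.

Let $n\geq6$ and $\mu\in\cM$, and write $p_k=\pi_A(\tau_k)$. Traits with $p_k=1$ contribute to neither $\hat U$ nor $U_n^m$, so we ignore them. Put $y_k=np_k/(1-p_k)$. For integers $1\leq i\leq n-1$, the binomial theorem gives
\[
(1-p_k)^{-(n-1)}=(1+y_k/n)^{n-1}\geq\max\{1,(y_k/2i)^i\}.
\]
Taking $i=\lceil z\rceil+1$, we obtain
\begin{equation}\label{eq:moment}
(1-p_k)^{n-1}y_k^{u}\leq(2z+4)^{z+1},\qquad0\leq z\leq n/2,\quad0\leq u\leq z+1.
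\end{equation}

\emph{Bias.} Lemma \ref{lem:structure} i) gives $f_\ell(\tau_k)=(y_k/n)^{\beta_\ell}(1+O((y_k/n)^\eta))$. For $p_k>1/2$ this holds simply because $f_\ell$ is bounded. Since $(1-p_k)y_k=np_k$,
\begin{align*}
\frac{\E_\mu\hat U}m&=\sum_kp_k(1-p_k)^{n-1}\sum_{z\leq n/2}c_zy_k^z\big(1+O((y_k/n)^\eta)\big),\\
\frac{\E_\mu U_n^m}m&=\sum_kp_k(1-p_k)^{n-1}\,\frac{1-(1+y_k/n)^{-m}}{ty_k}.
\end{align*}
By \eqref{eq:moment} and $\sum_kp_k\leq1$, the $O$-terms contribute at most $Cn^{-\eta}\Sigma$. The last fraction differs from $F(ty_k)$ by at most $y_k/(2n)$, because $0\leq u-\log(1+u)\leq u^2/2$. This contributes at most $C/n$.

It remains to bound $(1-p_k)^{n-1}|F(ty_k)-\sum_{z\leq n/2}c_zy_k^z|$. If $y_k\leq n$, then $\sum_{z>n/2}|c_z|y_k^z\leq\Sigma/n$, and Lemma \ref{lem:approx} applies to the full series. If $y_k>n$, we multiply by $y_k/n>1$, and \eqref{eq:moment} gives the bound $(4+\Sigma)/n$. Altogether,
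\[
\frac{|\E_\mu(\hat U-U_n^m)|}m\leq C\exp\{-c\theta Lt^{-1/(2d-1)}\}+Cn^{-3\eta/4}.
\]

\emph{Variance.} The traits are independent, $n^r/\binom nr\leq r^r$, and $\E_{\tau_k}\varphi_\ell^2\leq C(y_k/n)^{\alpha_\ell}$. By \eqref{eq:moment},
\[
\Var T_z\leq Cr^rn^{1+2\beta_\ell-\alpha_\ell}\sum_kp_k(1-p_k)^{n-1}y_k^{r-1+\alpha_\ell}\leq Cn^{2-\eta}(2z+4)^{2z+2}.
\]
Minkowski's inequality gives $\Var(\hat U/m)\leq Cn^{-\eta}\Sigma^2\leq Cn^{-\eta/2}$. Moreover, $U_n^m$ is a sum of independent indicators, so $\Var(U_n^m/m)\leq1/m\leq1/n$. Since $t\geq1$, we have $n^{-\eta/2}\leq\exp\{-(\eta/2)Lt^{-1/(2d-1)}\}$, and the upper bound in \eqref{eq:main} follows.\qed

\subsection{Proof of Theorem \ref{thm:main}: the lower bound}\label{app:lower}

We first bound the growth of M\"untz series near the origin. By duality, this gives a signed measure that the visible functions do not detect, and from it we build two priors. In this section, a M\"untz series is a sum $H(y)=\sum_{z\in\Lambda}c_zy^z$, and we write
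\[
\|H\|_\rho=\sum_{z\in\Lambda}|c_z|\rho^z.
\]
Let $\sigma>0$ be the smallest distance between distinct points of $\Lambda$.

\begin{lemma}\label{lem:interp}
There is $\theta\in(0,1)$, depending only on $\Lambda$, such that for every $\rho>0$ and every M\"untz series with $\|H\|_{4\rho}<\infty$,
\[
\|H\|_\rho\leq C\Big(\sup_{[\rho,4\rho]}|H|\Big)^\theta\|H\|_{4\rho}^{1-\theta}.
\]
\end{lemma}

\begin{proof}
By scaling, let $\rho=1$. Put $T=4\pi/\sigma$. The function $G(\zeta)=\sum_zc_ze^{z\zeta}$ is holomorphic in the rectangle $0<\Re\zeta<\log4$, $0<\Im\zeta<T+1$, and continuous on its closure. It is bounded by $M=\|H\|_4$, and on the bottom side by $M'=\sup_{[1,4]}|H|\leq M$. At the points $\log2+\ii v$ with $0<v\leq T$, the harmonic measure of the bottom side is at least some $\theta\in(0,1)$. The maximum principle for $\log|G|$ gives $|G|\leq(M')^\theta M^{1-\theta}$ at these points.

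The inequality of \citet{Ing36} states that $\sum_z|a_z|^2\leq C\int_0^T|\sum_za_ze^{\ii zv}|^2\dd v$ if the real frequencies $z$ are $\sigma$-separated and $T>2\pi/\sigma$, where $C$ depends only on $\sigma$ and $T$. With $a_z=c_z2^z$, it gives $|c_z|\leq C2^{-z}(M')^\theta M^{1-\theta}$. Summing over $z\in\Lambda$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $N\geq1$ and $0<\rho\leq1/4$. If a M\"untz series satisfies $\|H\|_e\leq e^N$ and $|H|\leq1$ on $[\rho,1]$, then $\|H\|_{4\rho}\leq C\exp\{CN\rho^{1/(2d)}\}$.
\end{lemma}

\begin{proof}
Assume first that $|H|\leq1$ on all of $[0,1]$. Then $|c_0|\leq1$ and $\sum_{z>N}|c_z|\leq1$, so $H_N(y)=\sum_{z\leq N}c_zy^z$ is bounded by $2$ on $[0,1]$. Fix $z\in\Lambda\cap(0,N]$. Let $\lambda$ range over the other points of $\Lambda\cap(0,N]$, and put
\[
\Psi(\zeta)=\frac{\zeta}{(1+\zeta)^2}\prod_\lambda\frac{\lambda-\zeta}{\lambda+\zeta}.
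\]
This rational function vanishes at infinity and has only negative poles. So $\Psi(\zeta)=\int_0^\infty e^{-\zeta u}w(u)\,\dd u$ for $\Re\zeta\geq0$, with $w$ bounded and exponentially decreasing. Since $\Psi$ vanishes at $0$ and at every $\lambda$,
\begin{equation}\label{eq:coef}
|c_z\Psi(z)|=\Big|\int_0^\infty H_N(e^{-u})w(u)\,\dd u\Big|\leq2\int_0^\infty|w(u)|\,\dd u.
\end{equation}

Let $u_0=\sum_\lambda2/\lambda$. For real $v$, we have $e^{\ii u_0v}\Psi(\ii v)=\ii v(1+\ii v)^{-2}e^{\ii\Theta(v)}$, where $\Theta(v)=2\sum_\lambda(v/\lambda-\arctan(v/\lambda))$. Splitting the sum at $\lambda=|v|$ gives
\[
0\leq\Theta'(v)=\sum_\lambda\frac{2v^2}{\lambda(\lambda^2+v^2)}\leq C\log(2+|v|).
\]
Thus $e^{\ii u_0v}\Psi(\ii v)$ and its derivative are bounded in $L^2(\R)$, uniformly in $z$ and $N$. Plancherel's theorem gives $\int(1+(u-u_0)^2)w(u)^2\dd u\leq C$, and the Cauchy--Schwarz inequality gives $\int|w|\leq C$.

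Next we bound $1/|\Psi(z)|$. Since $z\geq\sigma$, we have $(1+z)^2/z\leq e^{Cz}$. The $i$-th exponent on either side of $z$ is at distance at least $i\sigma$ from $z$. Hence
\[
\prod_{\lambda\leq2z}\frac{\lambda+z}{|\lambda-z|}\leq\Big(\sup_{i\geq0}\frac{(3z/\sigma)^i}{i!}\Big)^2\leq e^{6z/\sigma}.
\]
Since $\Lambda$ is a union of $d$ progressions with unit step,
\[
\sum_{\lambda>2z}\log\frac{\lambda+z}{\lambda-z}\leq\sum_{\lambda>2z}\Big(\frac{2z}\lambda+\frac{z^2}{\lambda^2}\Big)\leq2dz\log\frac Nz+Cz.
\]
By \eqref{eq:coef}, it follows that $|c_z|\leq(CN/z)^{2dz}$. Using $(u/z)^z\leq e^{u-z}$, we obtain
\[
\|H\|_{4\rho}\leq2+\sum_{z\in\Lambda\cap(0,N]}\Big(\frac{CN\rho^{1/(2d)}}z\Big)^{2dz}\leq C\exp\{CN\rho^{1/(2d)}\}=:E.
\]

In the general case, apply this bound to $H/\max\{1,\|H\|_\rho\}$, which is bounded by one on $[0,1]$. Together with Lemma \ref{lem:interp}, this gives
\[
\|H\|_{4\rho}\leq E\max\{1,\|H\|_\rho\}\leq E\max\{1,C\|H\|_{4\rho}^{1-\theta}\}.
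\]
Hence $\|H\|_{4\rho}\leq(CE)^{1/\theta}$, which is a bound of the required form.
\end{proof}

The visible functions are powers of $y$ only up to a relative error that is a small negative power of $n$. We need to match their moments up to a large negative power of $n$. The next lemma closes this gap by an iteration over scales. For $y_0>0$, put
\[
\omega(y_0)=(L^{2d-1}y_0)^{1/(2d)}.
\]

\begin{lemma}\label{lem:dual}
Fix $M,b\geq1$ and $\eta'>0$. There are $c,C>0$, depending also on these numbers, such that the following holds for all large $n$. Let $0<y_0\leq cL$, and let $\psi_\ell$, $\ell\in\cD$, be functions on $[y_0,L]$ with $|\psi_\ell(y)-y^{\beta_\ell}|\leq n^{-\eta'}y^{\beta_\ell}$. Then there is a finitely supported signed measure $\Delta$ on $[y_0,L]$, of total variation at most one, such that
\begin{gather}
\Big|\int y^i\psi_\ell(y)\,\Delta(\dd y)\Big|\leq n^{-M}(eL)^{i+\beta_\ell},\qquad i\in\N_0,\ \ell\in\cD,\label{eq:match}\\
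\int\frac{y_0}ye^{-by}\,\Delta(\dd y)\geq ce^{-C\omega(y_0)}.\label{eq:gap}
\end{gather}
\end{lemma}

\begin{proof}
Write $F_0(y)=(y_0/y)e^{-by}$ and $\omega=\omega(y_0)$. For $z=i+\beta_\ell$, write $\chi_z(y)=y^i\psi_\ell(y)$. Since $|\chi_z|\leq2L^z$, condition \eqref{eq:match} is automatic for $z>ML+1$, and only finitely many conditions remain.

Let $0<\varepsilon\leq1$, and suppose that no admissible $\Delta$ satisfies both \eqref{eq:match} and $\int F_0\,\dd\Delta\geq\varepsilon$. As $\Delta$ ranges over the finitely supported measures of total variation at most one, the vectors $(\int F_0\,\dd\Delta,(\int\chi_z\,\dd\Delta)_{z\leq ML+1})$ form a symmetric convex set. It is disjoint from the convex set $\{(u,(u_z)):u\geq\varepsilon,\ |u_z|\leq n^{-M}(eL)^z\}$. Separating the two sets gives $a\geq0$ and finitely many $c_z$, not all of these numbers being zero, such that
\[
\sup_{[y_0,L]}\Big|aF_0-\sum_zc_z\chi_z\Big|+n^{-M}\sum_z|c_z|(eL)^z\leq a\varepsilon.
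\]
This forces $a>0$, and we may take $a=1$. The M\"untz polynomial $H(y)=\sum_zc_zy^z$ then satisfies $\|H\|_{eL}\leq n^M$ and
\begin{equation}\label{eq:close}
\sup_{[y_0,Y]}|F_0-H|\leq\varepsilon+n^{-\eta'}\|H\|_Y,\qquad y_0\leq Y\leq L.
\end{equation}
In particular, $|H|\leq2+n^{-\eta'}\|H\|_Y$ on $[y_0,Y]$. Apply Lemma \ref{lem:growth}, with $N=ML$, to $H(Y\,\cdot)$ divided by this bound. For $y_0/Y\leq\rho\leq1/4$, we get
\begin{equation}\label{eq:iterate}
\|H\|_{4\rho Y}\leq C\big(2+n^{-\eta'}\|H\|_Y\big)\exp\{CML\rho^{1/(2d)}\}.
\end{equation}

Fix $\rho_0\leq1/4$ with $CM\rho_0^{1/(2d)}\leq\eta'/4$. For large $n$, and as long as $\rho_0Y\geq y_0$, inequality \eqref{eq:iterate} implies
\[
\|H\|_{\rho_0Y}\leq\max\{n^{\eta'/2},\,n^{-\eta'/2}\|H\|_Y\}.
\]
Let $i_0=\lceil2M/\eta'\rceil$ and $Y_1=\rho_0^{i_0}L$, and assume that $y_0\leq Y_1/4$. Starting from $\|H\|_L\leq n^M$, after $i_0$ steps we reach $\|H\|_{Y_1}\leq n^{\eta'/2}$. Now use \eqref{eq:close} and \eqref{eq:iterate} with $Y=Y_1$ and $\rho=y_0/Y_1$. They give
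\[
\sup_{[y_0,4y_0]}|F_0-H|\leq\varepsilon+n^{-\eta'/2},\qquad\|H\|_{4y_0}\leq Ce^{C\omega}.
\]

The function $\tilde H(y)=e^{-by}-(y/y_0)H(y)=(y/y_0)(F_0-H)(y)$ is a M\"untz series with constant term one. It is bounded by $4(\varepsilon+n^{-\eta'/2})$ on $[y_0,4y_0]$. Since $y_0\leq\omega$, we also have $\|\tilde H\|_{4y_0}\leq e^{4by_0}+4\|H\|_{4y_0}\leq Ce^{C\omega}$. As $\|\tilde H\|_{y_0}\geq1$, Lemma \ref{lem:interp} yields
\[
\varepsilon+n^{-\eta'/2}\geq c_1e^{-C_1\omega}
\]
for some constants $c_1\in(0,1]$ and $C_1$. If $y_0\leq cL$ with $c$ small enough, then $C_1\omega\leq\eta'L/4$. For large $n$, this implies $\varepsilon\geq(c_1/2)e^{-C_1\omega}$. So the required measure exists for $\varepsilon=(c_1/3)e^{-C_1\omega}$.
\end{proof}

The next lemma contains the statistical part of the lower bounds in both Theorem \ref{thm:main} and Theorem \ref{thm:richness}.

\begin{lemma}\label{lem:priors}
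There are $c_0,C_0>0$ such that the following holds for all large $n$. Let $0<y_0\leq c_0L$ and $\varepsilon_0=c_0e^{-C_0\omega(y_0)}$. Let $V$ be either $S(\mu)$, or $U_n^m$ for some $m$ with $e^{-ty_0}\leq\varepsilon_0/2$. Then, for every estimator $\hat V(Z_{1:n})$, there is $\mu\in\cM$ with $\pi_A(\tau_k)\geq1-e^{-y_0/n}$ for all $k$, such that
\[
\Pr\nolimits_\mu\Big(|\hat V-V|\geq\frac{n\varepsilon_0}{480\,y_0}\Big)\geq\frac25.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: two CRM priors.} For large $n$ and $0<y\leq L$, continuity gives $s_y\in(0,s_1]$ with $\pi_A(s_y)=1-e^{-y/n}$. By Lemma \ref{lem:structure} i), the functions $\psi_\ell(y)=n^{\beta_\ell}f_\ell(s_y)$ satisfy the hypothesis of Lemma \ref{lem:dual} with $\eta'=\eta/2$. Let $B$ be as in Lemma \ref{lem:structure}, and take $2M=4+2e(B+1)+e^2B$. Take $b=B$ if $V=S(\mu)$, and $b=B+1$ if $V=U_n^m$. For suitable $c_0$ and $C_0$, Lemma \ref{lem:dual} provides $\Delta$ for which the integral in \eqref{eq:gap} is at least $\varepsilon_0$. By decreasing $c_0$, we may also assume that $C_0\omega(y_0)\leq L/4$, so that $\varepsilon_0\geq c_0n^{-1/4}$. Define
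\[
\nu_\pm(\dd y)=\frac14\Big\{\delta_L(\dd y)+e^{-By}\Big(|\Delta|\pm\frac{\Delta}{30}\Big)(\dd y)\Big\}.
\]
These are positive measures of mass at most $3/4$. Under the prior $P_\pm$, let $(y_k,w_k)$ be the points of a Poisson process on $[y_0,L]\times[0,1]$ with intensity $(n/y)\nu_\pm(\dd y)\,\dd w$, and let $\mu=\sum_ks_{y_k}\delta_{w_k}$.

We have $\sum_k\pi_A(s_{y_k})\leq\sum_ky_k/n$. The last sum has mean at most $3/4$ and variance at most $L/n$. Hence $P_\pm(\mu\notin\cM)\leq16L/n$.

\emph{Step 2: the priors separate $V$.} Under $P_\pm$, the variables $S(\mu)$ and $U_n^m$ are Poisson, with respective means
\[
\int\frac ny\,\nu_\pm(\dd y)\qquad\text{and}\qquad\int\frac nye^{-y}(1-e^{-ty})\,\nu_\pm(\dd y).
\]
So $\Var_\pm V\leq n/y_0$. By \eqref{eq:gap}, and by $e^{-ty_0}\leq\varepsilon_0/2$ in the second case,
\[
D:=\E_+V-\E_-V\geq\frac{n\varepsilon_0}{120\,y_0}.
\]
Chebyshev's inequality gives $P_\pm(|V-\E_\pm V|>D/4)\leq Cy_0/(n\varepsilon_0^2)\leq CLn^{-1/2}$.

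\emph{Step 3: the data do not separate the priors.} We pass to a more informative experiment. To the $k$-th trait attach a Poisson process on $(0,n]$ with rate $y_k/n$, whose points carry independent marks from $Q_{s_{y_k}}$. Let $A_{i,k}$ be the first mark in $(i-1,i]$, or zero if there is none. This reproduces \eqref{eq:model}. We reveal the label, the points and the marks of every trait that has at least one point.

Given the ordered vectors of marks, the labels and the points have the same law under both priors. The vectors of marks form a Poisson process on $\bigcup_{r\geq1}\A^r$, whose intensity has the density
\[
I_\pm(x)=\frac n{r!}\int e^{-y}y^{r-1}q(x;s_y)\,\nu_\pm(\dd y),\qquad x\in\A^r,
\]
with respect to $\kappa^r$. The Hellinger affinity of these two Poisson processes is $\exp\{-\frac12\int(\sqrt{I_+}-\sqrt{I_-})^2\}$. So the total variation distance $\mathrm{TV}$ between the two laws of $Z_{1:n}$ satisfies
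\[
\mathrm{TV}^2\leq\sum_{r\geq1}\int_{\A^r}\frac{(I_+-I_-)^2}{I_++I_-}\,\dd\kappa^r.
\]

Put $W_r(y)=e^{-(B+1)y}y^{r-1}$. The decomposition of Lemma \ref{lem:structure} ii) gives
\[
I_+-I_-=\frac{n}{60\,r!}(E_1+E_2),\qquad I_++I_-=\frac n{2\,r!}(N_1+N_2),
\]
where
\begin{align*}
E_1(x)&=\int W_r(y)e(x;s_y)\,\Delta(\dd y),&N_1(x)&=\int W_r(y)q(x;s_y)\,|\Delta|(\dd y),\\
E_2(x)&=\sum_{\ell\in\cD}u_\ell(x)n^{-\beta_\ell}\int W_r\psi_\ell\,\dd\Delta,&N_2(x)&=n^{-1}L^{r-1}q(x;s_L).
\end{align*}
Therefore $\mathrm{TV}^2\leq(\Xi_1+\Xi_2)/900$, where $\Xi_i=\sum_{r\geq1}(n/r!)\int(E_i^2/N_i)\,\dd\kappa^r$.

By the Cauchy--Schwarz inequality, $E_1^2/N_1\leq\int W_r(y)\{e(x;s_y)^2/q(x;s_y)\}|\Delta|(\dd y)$. Lemma \ref{lem:structure} ii) and $\pi_A(s_y)\leq y/n$ give
\[
\Xi_1\leq\int e^{-(B+1)y}\sum_{r\geq1}\frac{(By)^r}{r!}\,|\Delta|(\dd y)\leq1.
\]
Expanding the exponential in $W_r$ and using \eqref{eq:match} gives $|\int W_r\psi_\ell\,\dd\Delta|\leq n^{-M+e(B+1)}(eL)^r$. Lemma \ref{lem:structure} ii) and $\pi_A(s_L)\geq1/n$ then give
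\[
\Xi_2\leq Ln^{3-2M+2e(B+1)}\sum_{r\geq1}\frac{(e^2BL)^r}{r!}\leq\frac Ln\leq1.
\]
Hence $\mathrm{TV}\leq\sqrt2/30<1/20$.

\emph{Step 4: conclusion.} Test $P_+$ against $P_-$ by comparing $\hat V$ with the midpoint of $\E_+V$ and $\E_-V$. By Step 3, under one of the priors this test errs with probability at least $19/40$. By Steps 1 and 2, for large $n$, the event that $\mu\in\cM$ and $|V-\E_\pm V|\leq D/4$ has probability at least $19/20$. On the intersection of the two events, $|\hat V-V|\geq D/4$. This intersection has probability at least $17/40$, and the claim follows by conditioning on $\mu$.
\end{proof}

We can now prove the lower bound in \eqref{eq:main}. Put $\Omega=1+Lt^{-1/(2d-1)}$ and $y_0=C_2\Omega/t$, so that $\omega(y_0)\leq C_2^{1/(2d)}\Omega$. Choose the constant $C_2$ so large that
\[
e^{-C_2\Omega}\leq\frac{c_0}2\exp\{-C_0C_2^{1/(2d)}\Omega\}\qquad\text{for all }\Omega\geq1.
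\]
Then $e^{-ty_0}\leq\varepsilon_0/2$. If $t\geq t_0:=2C_2/c_0$, then also $y_0\leq c_0L$, and Lemma \ref{lem:priors} gives
\[
R(n,m)\geq\frac25\Big(\frac{\varepsilon_0}{480\,C_2\Omega}\Big)^2\geq ce^{-C\Omega}.
\]

If $1\leq t<t_0$, take a population of $m$ traits with $\pi_A(\tau_k)=1/m$. Given $Z_{1:n}$, each unseen trait is counted in $U_n^m$ independently, with probability $1-(1-1/m)^m$. Hence
\[
m^2R(n,m)\geq\E_\mu\Var_\mu(U_n^m\,|\,Z_{1:n})=m\Big(1-\frac1m\Big)^{n+m}\Big\{1-\Big(1-\frac1m\Big)^m\Big\}\geq\frac m{32}.
\]
So $R(n,m)\geq1/(32t_0n)$, which implies the lower bound in \eqref{eq:main} for any $C\geq t_0^{1/(2d-1)}$. The last statement of the theorem follows at once from \eqref{eq:main}.\qed

\subsection{Proof of Theorem \ref{thm:richness}}\label{app:richness}

Put $u=\log(1/\varepsilon)$. By the choice of $c$ in the statement, we may assume that $u$ is larger than any given constant, and that $u/\log K$ is smaller than any given constant. For large $K$, both sample sizes below satisfy $\sqrt K\leq n\leq K^2$.

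\emph{Upper bound.} Let $n=\lceil C_3Ku^{2d}/(\log K)^{2d-1}\rceil$ and $m=\lceil K\log(12/\varepsilon)\rceil$. Then $n\leq m\leq2Ku$ and
\[
Lt^{-1/(2d-1)}\geq\frac u2\Big(\frac{C_3}2\Big)^{1/(2d-1)}.
\]
By Appendix \ref{app:upper}, if the constant $C_3$ is large, the predictor \eqref{eq:estimator} has normalized risk at most $C\varepsilon^3$. Hence
\[
\Pr\nolimits_\mu(|\hat U-U_n^m|>\varepsilon K/2)\leq16Cu^2\varepsilon\leq1/6.
\]
For $\mu\in\cM_K$, the number of traits not displayed in $Z_{1:n+m}$ has mean at most $Ke^{-m/K}\leq\varepsilon K/12$. It exceeds $\varepsilon K/2$ with probability at most $1/6$. So the number of observed traits plus $\hat U$ is within $\varepsilon K$ of $S(\mu)$ with probability at least $2/3$.

\emph{Lower bound.} Let $n=\lfloor c_3Ku^{2d}/(\log K)^{2d-1}\rfloor$ and $y_0=2n/K$, so that $1-e^{-y_0/n}\geq1/K$. We have $y_0\leq4c_3L$ and $\omega(y_0)\leq2c_3^{1/(2d)}u$. If the constant $c_3$ is small, then $y_0\leq c_0L$ and $\varepsilon_0\geq c_0\sqrt\varepsilon$. By Lemma \ref{lem:priors}, for every estimator there is $\mu\in\cM_K$ under which its error is at least $c_0K\sqrt\varepsilon/960>\varepsilon K$ with probability at least $2/5$. An estimator based on fewer data points is also a function of $Z_{1:n}$, so $n^*(K,\varepsilon)>n$.\qed

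\section{Details about the Gaussian spike-and-slab example}\label{app:gauss}

We prove Proposition \ref{prop:gauss}. If $A\sim\mathcal N(0,1/s)$, then $A^2/2$ has density $\sqrt{s/(\pi x)}\,e^{-sx}$ on $x>0$. Define
\[
g_m(x)=\int_0^{\min\{m,x\}}\sqrt{\frac x{x-u}}\,\dd u=2\sqrt x\,\big(\sqrt x-\sqrt{(x-m)_+}\big)\in[0,2m].
\]
By Fubini's theorem,
\[
\E_sg_m(A^2/2)=\int_0^m\int_u^\infty\sqrt{\frac{s}{\pi(x-u)}}\,e^{-sx}\,\dd x\,\dd u=\int_0^me^{-su}\,\dd u=\frac{1-e^{-ms}}s.
\]
Let $\hat U$ be the sum of $g_m(A^2/2)/n$ over the traits of frequency one, where $A$ is the displayed level. Consider a trait of weight $s$, and put $p=1-e^{-s}$. Its contribution to $\hat U-U_n^m$ has mean
\[
(1-p)^{n-1}(1-e^{-ms})\Big\{\frac ps-(1-p)\Big\}.
\]
Since $1-p\leq p/s\leq1$ and $1-e^{-ms}\leq mp$, this mean lies between $0$ and $mp^2(1-p)^{n-1}\leq mp/n$. A trait cannot contribute to both $\hat U$ and $U_n^m$, so the second moment of its contribution is at most $np(2m/n)^2+mp$. Summing over the independent traits gives $R(n,m)\leq1/n^2+4/n+1/m\leq6/n$.\qed

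\end{document}
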